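# How Many Neural Units Replace a Fuzzy Unit?

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid neuro fuzzy network contains neural units, which apply a sigmoid to an affine function of the inputs, and fuzzy units, which multiply one sigmoid per input. We ask how many neural units in one hidden layer are needed to replace one fuzzy unit with $r$ inputs and slope $W$, uniformly on a cube and up to a fixed error $\varepsilon$.

For fixed $r\ge2$, $\varepsilon<2^{-r}$ and large $W$ the answer is $(\log W)^{2\lfloor r/2\rfloor}$, up to a factor $O(\log\log W)$. For a rule base with two complementary labels per input, the exponent is the approximate degree of the rule table rounded down to an even number, provided this degree is at least two and $\varepsilon$ avoids finitely many values. For fixed $\varepsilon<1/4$, uniformly in $r\ge2$ and $W\ge C\log^2r$, one fuzzy unit costs $(\log W)^{\Theta(\sqrt r)}$ neural units.

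The lower bounds allow arbitrary weights and a different continuous activation function at every node. Their main tool is that a bounded sum of $N$ ridge functions is close, on a ball of inverse polynomial radius, to a sum of $N$ uniformly bounded ridge functions.

**Keywords:** neural networks, fuzzy logic systems, hybrid networks, ridge functions, approximate degree

## 1 Introduction

Neural networks (NN) and fuzzy logic systems (FLS) are both universal approximators, so each can imitate the other (Buckley et al., 1993). A reason to combine them must therefore be quantitative. Wegmann (2000) builds hybrid networks one node at a time, and lets a constrained optimizer decide whether each new node is neural or fuzzy. He motivates this by comparing the metric entropy of hybrid and neural networks with equally many nodes.

That comparison leaves a more direct question open. *If the optimizer has chosen a fuzzy node, how many neural nodes would have done the same work?* Two parameters matter: the number $r$ of inputs, and the slope $W$ of the membership functions, which measures how crisp the rule is. We obtain two answers for the uniform norm.

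a) For fixed $r$ and large $W$ the cost is a power of $\log W$, up to a factor $\log\log W$, and we determine the power (Theorem 4). For one unit with $r\ge2$ and error $\varepsilon<2^{-r}$ it is $2\lfloor r/2\rfloor$. Thus rules with two and with three conditions both cost about $\log^2W$ neural units, while rules with four and with five cost about $\log^4W$.

b) For fixed $\varepsilon<1/4$ and $W\ge C\log^2r$, the logarithm of the cost has order $\sqrt r\,\log\log W$, uniformly in both parameters (Theorem 5).

Earlier results on this comparison are mostly qualitative. Chui et al. (1994) show that a fixed number of threshold units in one hidden layer cannot approximate the indicator of a cube arbitrarily well. Kumar (2026) finds that a product of two or more sigmoids in orthogonal directions has infinite Radon total variation on the whole space, which concerns exact representation. The Fourier criterion of Barron (1992) does bound the number of units. But its constant is at least the size of the gradient, so the bound is a power of $W$. We know of no earlier determination of the dependence on the slope.

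The obstacle to lower bounds is that large weights can cancel. Eldan and Shamir (2016) avoid it by working on the whole space, where the spectrum of a network lies on lines. Safran et al. (2025) work on a bounded domain and restrict the weights. Shmalo (2026) controls the coefficients of piecewise linear units through their kinks. Zhu and Ren (2027) treat arbitrary ridge functions on a cube by a rank test, and prove mean square bounds exponential in the dimension for a specially constructed target. We use a rank test for part of b). It loses a power of $W$, however, and so says nothing about a). For a) we prove that cancellation can be removed locally without adding a single unit (Theorem 6).

Section 2 contains the definitions and the main theorems. Section 3 treats networks with unrestricted weights. Section 4 derives the lower bounds, Section 5 constructs the approximating networks, and Section 6 concludes.

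## 2 Neural Networks and Fuzzy Logic Systems

### 2.1 Basic Concepts

Let $Q=[-1,1]^r$, $\Psi(t)=1/(1+e^{-t})$ and $\sigma(t)=2\Psi(t)-1$. We write $\|\cdot\|_1$ for the $L^1$ norm of a function or the total variation of a measure. The positive constants $c,C$ may change from line to line. We fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

**Definition 1** *For a continuous $F$ on $Q$, let $N_\Psi(F,\varepsilon)$ be the least $N\ge1$ such that some NN*
$$\beta_0+\sum_{j=1}^N\beta_j\Psi(a_j\cdot x+b_j)$$
*is within $\varepsilon$ of $F$ on $Q$. A ridge function is a function $h(a\cdot x)$ with $|a|=1$ and a continuous profile $h:\mathbb R\to\mathbb R$. Let $N_R(F,\varepsilon)$ be the least $N\ge1$ such that some sum of $N$ ridge functions is within $\varepsilon$ of $F$ on $Q$.*

No weight is restricted, and $N_R\le N_\Psi$.

**Definition 2** *A rule table is a function $g:\{-1,1\}^r\to\mathbb R$. With $z_i=w_ix_i+b_i$, the corresponding FLS is*
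$$F(x)=\sum_{\zeta\in\{-1,1\}^r}g(\zeta)\prod_{i=1}^r\Psi(\zeta_iz_i).$$
*We write $F_{g,W}$ when all $w_i=W$ and all $b_i=0$. The table $\mathrm{AND}_r$, equal to $1$ at $(1,\dots,1)$ and $0$ elsewhere, gives a single fuzzy unit. In particular it gives $U_W(x)=\prod_i\Psi(Wx_i)$.*

Here $F(x)$ is the expectation of $g$ at a random vertex whose coordinates are independent with means $\sigma(z_i)$. Hence, for every multilinear polynomial $P$,
$$|F(x)-P(\sigma(z_1),\dots,\sigma(z_r))|\le\max_\zeta|g(\zeta)-P(\zeta)|.\tag{2.1}$$
If $|g|\le1$ and no $x_i$ vanishes, it also follows that
$$|F_{g,W}(x)-g(\operatorname{sign}x)|\le2r\exp(-W\min_i|x_i|).\tag{2.2}$$

### 2.2 Approximate Degree

**Definition 3** *Let $E_k(g)$ be the least uniform error on $\{-1,1\}^r$ with which a polynomial of degree at most $k$ approximates $g$. The approximate degree of $g$ at error $\varepsilon$ is the least $k$ with $E_k(g)\le\varepsilon$.*

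If $E_{d-1}(g)>0$, linear programming duality gives a function $\psi$ on $\{-1,1\}^r$ with
$$\sum_\zeta|\psi(\zeta)|=1,\qquad\sum_\zeta\psi(\zeta)g(\zeta)=E_{d-1}(g),\qquad\psi_J=0\ \text{ for }|J|<d,\tag{2.3}$$
where $\psi_J=\sum_\zeta\psi(\zeta)\prod_{i\in J}\zeta_i$. Note that $|\psi_J|\le1$.

Testing against parity gives $E_{r-1}(\mathrm{AND}_r)\ge2^{-r}$. By restriction, $E_1(\mathrm{AND}_r)\ge1/4$ for $r\ge2$. Let $d(r)$ be the least $k$ with $E_k(\mathrm{AND}_r)<1/4$. Nisan and Szegedy (1994) prove that the approximate degree of $\mathrm{AND}_r$ at error $1/3$ is at least $c\sqrt r$. Therefore
$$\max(2,c\sqrt r)\le d(r)\le r\qquad(r\ge2).\tag{2.4}$$

### 2.3 Main Results

**Theorem 4** *Fix $r\ge2$, a rule table $g$, an even integer $\kappa\ge2$ and $\varepsilon$ with*
$$E_{\kappa+1}(g)<\varepsilon<E_{\kappa-1}(g).$$
*There are $c,C$, depending on these data, such that for all sufficiently large $W$*
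$$c(\log W)^\kappa\le N_R(F_{g,W},\varepsilon)\le N_\Psi(F_{g,W},\varepsilon)\le C(\log W)^\kappa\log\log W.$$
*The upper bound holds for every FLS with table $g$, slopes $|w_i|\le W$ and arbitrary biases.*

If $\varepsilon>0$ is none of the numbers $E_k(g)$ and the approximate degree is $d\ge2$, the hypothesis holds with $\kappa=2\lfloor d/2\rfloor$. For $U_W$ it holds with $\kappa=2\lfloor r/2\rfloor$ whenever $0<\varepsilon<2^{-r}$. For $r=2$ and $r=3$ it holds with $\kappa=2$ whenever $0<\varepsilon<1/4$.

**Theorem 5** *Fix $0<\varepsilon<1/4$. There are $c,C$, depending only on $\varepsilon$, such that for all $r\ge2$ and $W\ge C\log^2r$*
$$(\log W)^{c\sqrt r}\le N_R(U_W,\varepsilon)\le N_\Psi(U_W,\varepsilon)\le(\log W)^{C\sqrt r}.$$
*The upper bound holds for every fuzzy unit with slopes $|w_i|\le W$ and arbitrary biases.*

## 3 Neural Networks with Unrestricted Weights

### 3.1 Bounded Profiles

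The terms of a bounded ridge sum can be arbitrarily large when their directions are close. The next result shows that near the centre of the cube this gives no advantage.

**Theorem 6** *There are absolute constants $c_0,C_0$ with the following property. Let $r\ge2$ and $0<\eta\le1$. Let $f(x)=\sum_{j=1}^Nh_j(a_j\cdot x)$ be a sum of ridge functions with $|f|\le1$ on $Q$. Then there are continuous profiles $H_j$ with $\sup_{\mathbb R}|H_j|\le C_0$ such that*
$$\Big|f(x)-\sum_{j=1}^NH_j(a_j\cdot x)\Big|\le\eta\qquad\text{for }|x|\le c_0\eta^2(Nr)^{-5}.$$

**Proof.** After merging terms we may assume that no two $a_j$ are parallel. The *spectrum* of a bounded function is the support of its distributional Fourier transform. Put
$$p=N+\lceil4r/\eta\rceil\le6Nr/\eta,\qquad M=16pNr^2,\qquad T_j=\{\xi:\operatorname{dist}(\xi,\mathbb Ra_j)<M\}.$$

*Step 1: a bounded function with spectrum in the tubes $T_j$.* The function $w(t)=(\sin t/t)^{2p}$ has spectrum in $[-2p,2p]$ and satisfies
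$$1-pt^2/3\le w(t)\le\min(1,|t|^{-2p}).$$
Thus $\int w\ge p^{-1/2}$, and a variable $Y$ with density $w/\int w$ has $\Pr(|Y|>2)\le4^{1-p}$.

Let $X_j$ be a random vector in $a_j^\perp$ whose coordinates in an orthonormal basis are independent copies of $Y/(4Nr)$. Let $A_j$ be convolution with the law of $X_j$. The Fourier transform of this law is supported within distance $8pNr^{3/2}$ of $\mathbb Ra_j$. Let $A_j'$ be convolution with the same law conditioned on $|X_j|\le1/(2N)$. On bounded functions, $\|A_j-A_j'\|\le8r4^{-p}$.

Let $f_0$ be a continuous function on $\mathbb R^r$ that equals $f$ on $Q$ and has $|f_0|\le1$. The operators $I-A_j'$ commute, and the $j$th one annihilates the $j$th ridge function. Their product only involves shifts of length at most $1/2$. Hence $\prod_j(I-A_j')f_0=0$ on $\frac12Q$, and on that cube
$$\Big|\prod_j(I-A_j)f_0\Big|\le N2^{N-1}\cdot8r4^{-p}\le\eta/4.$$
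Define
$$G_0=f_0-\prod_j(I-A_j)f_0,\qquad G(x)=G_0(x)\prod_{i=1}^rw(4x_i).$$
Every term in the expansion of $G_0$ contains some $A_j$. The last product has spectrum in the ball of radius $8p\sqrt r$. So the spectrum of $G$ lies in the open set $\bigcup_jT_j$.

Outside $\frac12Q$ we have $|G|\le2^N4^{-p}\le1$. It follows that $|G|\le2$ everywhere, and that
$$|G(x)-f(x)|\le\eta/4+11p|x|^2\qquad\text{on }\tfrac12Q.\tag{3.1}$$

*Step 2: projection to a plane.* Let $|a\wedge a'|$ be the area of the parallelogram spanned by $a,a'$, and put $D=16rN^2$. There is a linear map $P:\mathbb R^r\to\mathbb R^2$ with $\|P\|\le1$, all $Pa_j\ne0$, and
$$|Pa_i\wedge Pa_j|\ge|a_i\wedge a_j|/D\qquad\text{for all }i,j.\tag{3.2}$$
To see this, take $P=\Gamma/\sqrt{8r}$ with a standard Gaussian $2\times r$ matrix $\Gamma$. By Markov's inequality for the squared Frobenius norm, $\|P\|>1$ has probability at most $1/4$. For $i\ne j$, the ratio $|\Gamma a_i\wedge\Gamma a_j|/|a_i\wedge a_j|$ is distributed as the absolute determinant of a Gaussian $2\times2$ matrix, which is exponential with mean one. So the probability that some ratio is below $1/(2N^2)$ is at most $1/4$.

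Put $v_j=Pa_j/|Pa_j|$ and $\delta(i,j)=|v_i\wedge v_j|$. This is the sine of the angle between two lines, and it obeys the triangle inequality. Reorder the indices so that each new index $j\ge2$ maximizes $\delta_j=\min_{i<j}\delta(i,j)$ among those remaining. This is the farthest point ordering of Gonzalez (1985). With $\delta_{N+1}=0$ it has three properties:

- the numbers $\delta_j$ are nonincreasing;
- the first $j$ lines are at least $\delta_j$ apart;
- every line is within $\delta_{j+1}$ of one of the first $j$.

*Step 3: a partition of unity.* For $y\in\mathbb R^2$ define
$$u_1(y)=\chi\Big(\frac{|y\wedge v_1|}{3M}\Big),\qquad u_j(y)=\chi\Big(\frac{|y\wedge v_j|}{3M}\Big)\Big[1-\chi\Big(\frac{\delta_j|y|}{M}\Big)\Big]\quad(j\ge2),$$
and $m_j=u_j\prod_{i<j}(1-u_i)$. These functions are smooth with bounded derivatives. Each $u_j$ is the Fourier transform of a real measure whose total variation is at most an absolute constant, since rotation and dilation do not change total variation.

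The same bound holds for $m_j$, with another absolute constant. Indeed, suppose $i<j$ and $u_i(y)u_j(y)\ne0$. Then $|y|\ge M/\delta_j$, and both $|y\wedge v_i|$ and $|y\wedge v_j|$ are at most $6M$. This gives $\delta(i,j)\le12\delta_j$. Since the first $j$ lines are $\delta_j$ apart, at most $38$ indices $i$ qualify. All other factors $1-u_i$ can be deleted from $m_j$.

Next, $\sum_jm_j(P\xi)=1$ on every tube $T_l$. Let $\xi\in T_l$ and $y=P\xi$, so that $|y\wedge v_l|\le M$. Let $j$ be the largest index such that $j=1$ or $\delta_j|y|\ge2M$. Choose $i\le j$ with $\delta(i,l)\le\delta_{j+1}$. Then
$$|y\wedge v_i|\le M+\delta_{j+1}|y|\le3M,$$
and either $i=1$ or $\delta_i|y|\ge2M$. Thus $u_i(y)=1$, and so $\sum_jm_j(y)=1-\prod_j(1-u_j(y))=1$.

*Step 4: the profiles.* Let $G_j$ be the result of applying the Fourier multiplier $m_j(P\xi)$ to $G$. By Step 3, $G=\sum_jG_j$ and $|G_j|\le C_0$ with $C_0$ absolute.

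A point $\xi$ of the spectrum of $G_j$ has the form $ta_l+e$ for some $l$, with $|e|<M$, and it satisfies $|P\xi\wedge v_j|\le6M$. Hence $|t||Pa_l\wedge Pa_j|\le7M$. By (3.2),
$$\operatorname{dist}(\xi,\mathbb Ra_j)\le|t||a_l\wedge a_j|+M\le8MD.$$
Bernstein's inequality for band-limited functions now bounds the derivative of $G_j$ in any unit direction of $a_j^\perp$ by $8MDC_0$. With $H_j(t)=G_j(ta_j)$ we obtain
$$\Big|G(x)-\sum_jH_j(a_j\cdot x)\Big|\le8NMDC_0|x|\le CN^5r^4|x|/\eta.$$
Together with (3.1), this proves the theorem. ■

### 3.2 Low Rank

The ball in Theorem 6 is useful only if $W$ exceeds a power of $Nr$. For smaller slopes we use the fact that the derivatives of a ridge function of any one order are proportional. This fact also underlies the rank test of Zhu and Ren (2027). We combine it with Landau's polynomial kernel to get an estimate in the uniform norm.

**Lemma 7** *Let $f$ be a sum of $N$ ridge functions with $|f|\le2$ on $2Q$. Let $0<\delta\le1/2$ and $0<\eta\le1$. There are a probability density $\rho$ on $\delta Q$ and a kernel $A(x,y)$, for $x,y\in\frac18Q$, such that*
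$$\operatorname{rank}A\le CNr\delta^{-2}\log\frac r{\delta\eta},\qquad\Big|A(x,y)-\int f(x-y+s)\rho(s)\,ds\Big|\le\eta,$$
*where $C$ is absolute.*

**Proof.** Choose an integer $m$ with $\delta^{-2}\le m\le C\delta^{-2}\log(r/(\delta\eta))$ and $4\sqrt m\,e^{-m\delta^2}\le\eta/(4r)$. Put $\phi(t)=(1-t^2)^m$ and $Z=\int_{-\delta}^\delta\phi\ge m^{-1/2}$. For $|x|\le1/8$ and $|t|\le1$ let
$$k_x(t)=\frac1Z\sum_{n=0}^m\frac{(-x)^n}{n!}\phi^{(n)}(t),\qquad p_x(t)=\frac1Z\phi(t-x)\mathbf 1_{\{|t-x|\le\delta\}}.$$
Cauchy's estimate on the circle of radius one about $t$ gives $|\phi^{(n)}(t)|/n!\le4^m$. So $Zk_x(t)$ is within $2^{-m}$ of $\phi(t-x)$. Also $|\phi(t-x)|\le e^{-m\delta^2}$ when $\delta<|t-x|\le9/8$. Therefore $\|k_x-p_x\|_1\le\eta/(4r)$.

Since the $p_x$ are probability densities, the tensor products of $r$ such kernels differ by at most $e^{\eta/4}-1\le\eta/2$ in $L^1$. The approximation claim follows with $\rho=p_0^{\otimes r}$ and
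$$A(x,y)=\int_Qf(t-y)\prod_ik_{x_i}(t_i)\,dt.$$

Consider one term $h(a\cdot x)$ of $f$, first with $h$ smooth. As $\phi$ has zeros of order $m$ at $\pm1$, we can integrate by parts without boundary terms. For $n\in\{0,\dots,m\}^r$,
$$\int_Qh(a\cdot(t-y))\prod_i(-1)^{n_i}\phi^{(n_i)}(t_i)\,dt=a^n\int_Qh^{(|n|)}(a\cdot(t-y))\prod_i\phi(t_i)\,dt.$$
So this term contributes to $A(\cdot,y)$ a combination of the $rm+1$ polynomials $\sum_{|n|=k}a^nx^n/n!$, $0\le k\le rm$, with $n$ restricted as above. Their span is closed and does not depend on $h$ or $y$. The same therefore holds for continuous $h$, and $\operatorname{rank}A\le N(rm+1)$. ■

## 4 The Lower Bounds

Both arguments of this section lift the dual function (2.3) to a test of the network. This way of using dual polynomials is due to Sherstov (2011) and to Shi and Zhu (2009).

### 4.1 Steep Rules

The even exponent comes from the fact that the square of the Hilbert transform is minus the identity.

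**Proposition 8** *Let $|g|\le1$, $r\ge d\ge2$, $\varepsilon,\gamma>0$ and $E_{d-1}(g)\ge\varepsilon+\gamma$. Let $W$ exceed a constant depending only on $\gamma$. Put $N=N_R(F_{g,W},\varepsilon)$ and $\theta=4\pi/\log W$. Then either $Nr>W^{1/24}$, or*
$$\gamma\le4C_0N\sum_{k=d}^r\binom rk\theta^{2\lfloor k/2\rfloor}.\tag{4.1}$$

**Proof.** Assume $Nr\le W^{1/24}$. Put $\alpha=W^{-3/4}$, $\beta=W^{-1/2}$, $\Lambda=\log(\beta/\alpha)$ and
$$q(t)=\frac1{2\Lambda}\Big(\frac t{t^2+\alpha^2}-\frac t{t^2+\beta^2}\Big).$$
This function is odd, has the sign of $t$, and has $\|q\|_1=1$. Its Fourier transform is
$$-\frac{i\pi}{2\Lambda}\operatorname{sign}(\xi)\big(e^{-\alpha|\xi|}-e^{-\beta|\xi|}\big).$$
Let $q_a$ be the image of $q(t)\,dt$ under $t\mapsto at$, so that $q_0=0$. For $a,a'\ne0$, the sign factors in the Fourier transform of $q_a*q_{a'}$ multiply to a constant. This convolution is thus $(\pi/2\Lambda)^2$ times a signed sum of four Cauchy densities. For all real $a,a'$ we get
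$$\|q_a*q_{a'}\|_1\le(\pi/\Lambda)^2=\theta^2.\tag{4.2}$$

With $\psi$ from (2.3), let $\mu$ be the signed measure with density
$$\sum_\zeta\psi(\zeta)\prod_{i=1}^r\big(|q(x_i)|+\zeta_iq(x_i)\big)=\sum_{|J|\ge d}\psi_J\prod_{i\in J}q(x_i)\prod_{i\notin J}|q(x_i)|.$$
The product indexed by $\zeta$ is a probability density on the orthant with signs $\zeta$. Therefore $\|\mu\|_1=1$ and $\int g(\operatorname{sign}x)\,d\mu=E_{d-1}(g)$.

The image of $\mu$ under $x\mapsto a\cdot x$ is a sum of convolutions. In the term indexed by $J$, group the factors $q_{a_i}$, $i\in J$, in pairs and apply (4.2). For every bounded profile $h$ this yields
$$\Big|\int h(a\cdot x)\,d\mu\Big|\le\sup|h|\sum_{k=d}^r\binom rk\theta^{2\lfloor k/2\rfloor}.\tag{4.3}$$

Now let $f$ be a sum of $N$ ridge functions within $\varepsilon$ of $F_{g,W}$. As $\varepsilon\le1$, we may apply Theorem 6 to $f/2$ with $\eta=\gamma/8$. We obtain a sum $H$ of $N$ ridge functions, with profiles bounded by $2C_0$, such that $|f-H|\le\gamma/4$ on the ball of that theorem.

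Call $x$ *good* if $W^{-7/8}\le|x_i|\le W^{-3/8}$ for all $i$. For large $W$ all good points lie in the ball. By (2.2), they satisfy
$$|H(x)-g(\operatorname{sign}x)|\le\varepsilon+\gamma/4+2r\exp(-W^{1/8}).$$
Since $2\Lambda|q(t)|\le\min(|t|/\alpha^2,\beta^2/|t|^3)$, the remaining points have $|\mu|$-measure at most $rW^{-1/4}$. On them the same difference is at most $2C_0N+1$.

Using $Nr\le W^{1/24}$ again, we find $\int H\,d\mu\ge\gamma/2$ for large $W$. Now (4.3) gives (4.1). ■

**Proof of the lower bound in Theorem 4.** Rescale $g$ and $\varepsilon$ so that $|g|\le1$, and take $d=\kappa$. Since $\kappa$ is even, the sum in (4.1) is at most $2^r\theta^\kappa$ for large $W$. Both alternatives give $N\ge c(\log W)^\kappa$. ■

### 4.2 Many Inputs

The next proof follows the argument of Lee and Zhang (2010) for strongly balanced inner functions, with nonuniform weights. It belongs to the line of work that starts with the bound of Razborov (2003) for set disjointness. The weights come from the Hilbert matrix, which Srinivasan and Yehudayoff (2023) used for the greater-than function.

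**Proposition 9** *Fix $0<\varepsilon<1/4$. There are $c,C$, depending only on $\varepsilon$, such that for $r\ge8$, $W\ge C\log^2r$ and integers $24\le L\le\sqrt W$,*
$$N_R(U_W,\varepsilon)\ge c\,r^{-2}L^{-3}\Big(\frac{\log L}\pi\Big)^{2d},\qquad d=d(\lfloor r/4\rfloor).$$

**Proof.** Let $f$ be a sum of $N$ ridge functions within $\varepsilon$ of $U_W$. Put $\gamma=1/4-\varepsilon$. Apply Lemma 7 to $f(\cdot/2)$ with $\eta=\gamma/4$ and $\delta=1/(32L)$. The kernel $A$ has $|A|\le3$ and rank at most $CNr^2L^3$.

Split the inputs into $n=\lfloor r/4\rfloor$ blocks of four. On leftover coordinates put $x=1/8$ and $y=-1/8$. Index the coordinates of a block by $(s',t')\in\{-1,1\}^2$. To a row label $(i,s)$ and a column label $(j,t)$ in $\{1,\dots,L\}\times\{-1,1\}$ assign
$$x_{s't'}=\begin{cases}s't'i/(16L),&s'=s,\\1/8,&s'\ne s,\end{cases}\qquad y_{s't'}=\begin{cases}s't'j/(16L),&t'=t,\\-1/8,&t'\ne t.\end{cases}$$
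Coordinate $(s,t)$ of $x-y$ equals $st(i-j)/(16L)$, and the other three are at least $1/16$.

Restrict $A$ to the points given by $n$-tuples of labels. Suppose that $i_k\ne j_k$ in every block $k$, and put $\zeta_k=s_kt_k\operatorname{sign}(i_k-j_k)$. Our assumptions give $2re^{-W/(64L)}\le\eta$, so (2.2) implies
$$|A(x,y)-\mathrm{AND}_n(\zeta)|\le\varepsilon+2\eta.\tag{4.4}$$

Let $B_{ij}=1/(i-j)$ for $i\ne j$, let $B_{ii}=0$, and put $Z=\sum_{i,j}|B_{ij}|$. Hilbert's inequality states that $\|B\|\le\pi$. On the labels of one block define the matrices
$$P_{(i,s),(j,t)}=\frac{|B_{ij}|}{4Z},\qquad R_{(i,s),(j,t)}=\frac{stB_{ij}}{4Z}.$$
Then $P$ is a symmetric probability distribution. Its marginal does not depend on the sign label and is at least $(\log L)/(2Z)$.

Let $\Pi$ be the diagonal matrix of this marginal, and put $\bar P=\Pi^{-1/2}P\Pi^{-1/2}$ and $\bar R=\Pi^{-1/2}R\Pi^{-1/2}$. We have
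$$\|\bar P\|\le1,\qquad\|\bar R\|\le\frac\pi{\log L}<1,\qquad\bar P^{\top}\bar R=\bar P\bar R^{\top}=0.$$
The first bound is the Cauchy–Schwarz inequality. The second follows from $\|R\|\le\pi/(2Z)$. The identities follow by summing over a sign label.

Take $\psi$ from (2.3) for $\mathrm{AND}_n$, and set
$$T=\sum_\zeta\psi(\zeta)\bigotimes_{k=1}^n(P+\zeta_kR).$$
The tensor product indexed by $\zeta$ is a probability distribution on label pairs with the sign pattern $\zeta$. By (4.4), $\langle T,A\rangle\ge1/4-\varepsilon-2\eta=\gamma/2$.

Let $\bar T$ be the same sum formed from $\bar P$ and $\bar R$. It expands into terms indexed by the sets $J$ with $|J|\ge d$, with coefficient $\psi_J$, a factor $\bar R$ in the positions of $J$ and a factor $\bar P$ elsewhere. Different terms have orthogonal row spaces and orthogonal column spaces. Hence $\|\bar T\|\le(\pi/\log L)^d$.

Finally, $\bar A=(\Pi^{1/2})^{\otimes n}A(\Pi^{1/2})^{\otimes n}$ has Frobenius norm at most $3$. Therefore
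$$\gamma/2\le\langle\bar T,\bar A\rangle\le3\sqrt{\operatorname{rank}A}\,(\pi/\log L)^d,$$
and the result follows. ■

**Proof of the lower bound in Theorem 5.** Let $N=N_R(U_W,\varepsilon)$, and let $C_1$ be large depending on $\varepsilon$.

α) Suppose $\log W\ge C_1r^3$. Apply Proposition 8 with $d=d(r)$ and $\gamma=1/4-\varepsilon$. We have $r\le\theta^{-1/3}$, and $2\lfloor k/2\rfloor\ge2k/3$ for $k\ge2$. So the sum in (4.1) is at most $2\theta^{d/3}$. Using (2.4) and the size of $C_1$,
$$N\ge\min\big(W^{1/24}/r,\ c\,\theta^{-d/3}\big)\ge(\log W)^{d/6}.$$

β) Suppose $\log W<C_1r^3$. By enlarging $C$ in the hypothesis $W\ge C\log^2r$, we can make both $W$ and $r$ as large as needed in this case. Apply Proposition 9 with $d=d(\lfloor r/4\rfloor)$ and $L=\lfloor\min(\sqrt W,e^d)\rfloor$. By (2.4), $r^2L^3\le e^{4d}$ for large $r$. Thus
$$N\ge c\Big(\frac{\log L}{\pi e^2}\Big)^{2d}\ge(\log L)^d.$$
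Moreover $\log W\le Cd^6$, so $\log L\ge(\log W)^{1/7}$. This gives $N\ge(\log W)^{d/7}$.

In both cases $d\ge c\sqrt r$. ■

## 5 Constructing the Neural Networks

### 5.1 Products of Signs

We first write a product of an odd number of signs as an integral of threshold units. Integral formulas of this kind are known for smooth functions in odd dimension (Kůrková et al., 1997). We need a version for products of signs in which the units come in groups that almost always cancel.

For odd $k$ and $u\in\mathbb R^k$ let
$$K(u)=2^{-k}\sum_{s\in\{-1,1\}^k}s_1\cdots s_k\operatorname{sign}(s\cdot u).$$
This function is symmetric, odd in each variable, unchanged by positive scaling, and bounded by one.

Let $\nu$ be the measure on rays in $(0,\infty)^k$ obtained by putting $u_1=1$ and using $\prod_{i\ge2}du_i/u_i$. It is invariant under permutations and under the coordinatewise product $u\mapsto u\circ v$ with a positive vector $v$. Any other coordinate may be normalized in place of $u_1$. Put $\operatorname{osc}(u)=\log(\max_iu_i/\min_iu_i)$.

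**Lemma 10** *For odd $k\ge3$ and $T\ge0$,*
$$\nu\{u:K(u)\ne0,\ \operatorname{osc}(u)\ge T\}\le C_ke^{-T/2}.\tag{5.1}$$
*If no $z_i$ vanishes, then*
$$\int K(u\circ z)\,d\nu(u)=\gamma_k\prod_{i=1}^k\operatorname{sign}z_i,\qquad\gamma_k=(-1)^{(k-1)/2}(\pi/2)^{k-1}.\tag{5.2}$$

Identity (5.2) also holds for $k=1$, with $\nu$ a unit point mass. For $k=3$ it amounts to the area computation in Passare (2008).

**Proof.** By symmetry it suffices to consider $u_1\ge u_2=1\ge\dots\ge u_k=e^{-t}$. If $K(u)\ne0$, then $|\sum_{i<k}s_iu_i|\le u_k$ for some signs, since otherwise the terms cancel when $s_k$ is reversed. This forces $u_1\le k$. Given the other coordinates, it also confines $u_1$ to at most $2^k$ intervals of length $2e^{-t}$.

The coordinates $u_3,\dots,u_{k-1}$ contribute measure at most $t^{k-3}$, and $\operatorname{osc}(u)\le t+\log k$. Integrating $C_kt^{k-3}e^{-t}$ over $t\ge\max(0,T-\log k)$ proves (5.1). In particular $K$ is $\nu$-integrable.

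Oddness and invariance now give (5.2) with $\gamma_k=\int K\,d\nu$. To evaluate this constant, use $\operatorname{sign}t=\frac2\pi\int_0^\infty\sin(\lambda t)\,d\lambda/\lambda$. It yields
$$K(u)=(-1)^{(k-1)/2}\frac2\pi\int_0^\infty\prod_i\sin(\lambda u_i)\,\frac{d\lambda}\lambda,$$
with uniformly bounded partial integrals. For $0<\delta<1$, integrate against the finite measure $\prod_{i\ge2}(e^{-\delta u_i}-e^{-u_i/\delta})\,d\nu$. By bounded convergence the result is
$$(-1)^{(k-1)/2}\frac2\pi\int_0^\infty\frac{\sin\lambda}\lambda\big(\arctan(\lambda/\delta)-\arctan(\delta\lambda)\big)^{k-1}d\lambda.$$
The last factor has total variation bounded uniformly in $\delta$, and tends to $(\pi/2)^{k-1}$ as $\delta\to0$. Integration by parts controls the tail uniformly, so the expression tends to the stated value. By dominated convergence it also tends to $\int K\,d\nu$. ■

### 5.2 Sampling

We use two Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Sections 3 and 5.1). Let $\Pr_n$ be the empirical measure of $n\ge2$ independent samples, and consider a class of events of VC dimension at most $v$, where $v\ge1$. Each of the following holds with positive probability, simultaneously for all events $A$ of the class:
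$$|{\Pr}_n(A)-\Pr(A)|\le C\sqrt{v/n},\tag{5.3}$$
$$|{\Pr}_n(A)-\Pr(A)|\le C\sqrt{\Pr(A)\,v\log n/n}+Cv\log n/n.\tag{5.4}$$

The following lemma turns sampled threshold units into neural units.

**Lemma 11** *Let $B_1,\dots,B_n$ be independent random functions on $\mathbb R^r$. Suppose each is a combination of finitely many units $\operatorname{sign}(a\cdot x-b)$, with absolute coefficient sum at most one, and each $b$ has a density conditionally on its $a$. Then almost surely, for all large $\lambda$, replacing $\operatorname{sign}(\cdot)$ by $\sigma(\lambda\,\cdot)$ changes $\sum_lB_l$ by at most $r+1$ on a given compact set.*

**Proof.** The image of $\mathbb R^r$ under $r+1$ linear forms is a null set in $\mathbb R^{r+1}$. So almost surely no $r+1$ affine functions $a\cdot x-b$ from different $B_l$ have a common zero. By compactness there is $\delta>0$ such that, at each point of the set, at most $r$ of the $B_l$ contain a unit with $|a\cdot x-b|<\delta$. Each of these changes by at most one. The total change in the others tends to zero uniformly. ■

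### 5.3 Steep Rules

Sampling single units would square the total mass of the representation. Sampling whole groups $K$ avoids this loss.

**Proposition 12** *Fix an odd $k\ge3$ and $\eta>0$. For large $R$, the function $\prod_{i=1}^k\sigma(z_i)$ is within $\eta$ on $[-R,R]^k$ of an NN with at most $C_{k,\eta}(\log R)^{k-1}\log\log R$ units.*

**Proof.** Put $\Lambda=4\log R$ and
$$\Omega=\{u:u_1=1,\ |\log u_i|\le\Lambda\},\qquad V=\nu(\Omega)=(2\Lambda)^{k-1}.$$
Draw $u$ from $\nu/V$ on $\Omega$. Independently draw $Z_1,\dots,Z_k$ with distribution function $\Psi$, so that $\mathbb E\operatorname{sign}(z_i-Z_i)=\sigma(z_i)$. Let $B(z)=K(u\circ(z-Z))$. By (5.1) with $T=0$ and invariance,
$$\Pr(B(z)\ne0)\le C_k/V\qquad\text{for every }z.\tag{5.5}$$

Fix $z\in[-R,R]^k$. With probability $1-O_k(1/R)$, all $|z_i-Z_i|$ lie in $[1/R,2R]$. On this event every ray $u\notin\Omega$ has
$$\operatorname{osc}(u\circ|z-Z|)\ge\Lambda-\log(2R^2).$$
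By (5.1), such rays contribute $o(1)$ to the integral in (5.2). On the complementary event the integral over $\Omega$ is at most $C_k$ in absolute value. Hence, uniformly in $z\in[-R,R]^k$,
$$V\,\mathbb EB(z)=\gamma_k\prod_i\sigma(z_i)+o(1).$$

The function $B$ takes at most $2^{k+1}+1$ values. The events $\{B(z)=y\}$, indexed by $z$ and $y\ne0$, have VC dimension at most $C_k$. Indeed, $m$ sample points define $2^km$ hyperplanes in the variable $z$, and these have at most $(C_km)^k$ sign patterns.

Take $n=\lceil C'V\log V\rceil$ independent copies $B_l$ of $B$. By (5.4) and (5.5), with positive probability
$$\sup_z\Big|\frac Vn\sum_lB_l(z)-V\,\mathbb EB(z)\Big|\le C_k\Big(\sqrt{\frac{V\log n}n}+\frac{V\log n}n\Big).$$
The right side is at most $\eta/2$ if $C'$, and then $R$, are large enough. So the threshold network $\frac V{\gamma_kn}\sum_lB_l$, which has $2^kn$ units, is within $\eta/2+o(1)$ of the target. By Lemma 11, passing to sigmoids adds an error of at most $(k+1)V/n=o(1)$. ■

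**Proof of the upper bound in Theorem 4.** Replace any bias with $|b_i|>2W$ by $2W\operatorname{sign}b_i$. This changes each membership value by at most $e^{-W}$ on $Q$, and afterwards $|z_i|\le R=3W$.

By (2.1), the FLS is within $E_{\kappa+1}(g)+o(1)$ of a fixed multilinear polynomial of degree at most $\kappa+1$ in the $\sigma(z_i)$. Monomials of degree at most one need at most one unit each. A monomial of even degree $k\ge2$ is $1/\sigma(1)$ times a monomial of degree $k+1$ whose last argument is the constant $1$.

All remaining monomials thus have odd degree at most $\kappa+1$. Apply Proposition 12 to each of them with a sufficiently small fixed $\eta$, and substitute $z_i=w_ix_i+b_i$. ■

### 5.4 Many Inputs

**Proof of the upper bound in Theorem 5.** Truncate the biases as above. Since $W\ge C\log^2r$, this costs at most $re^{-W}\le\varepsilon/3$. Put $R=3W$.

*Step 1: one monomial.* Let $\tilde\sigma(z)=\sigma(z)\chi(z/R)$ and $\varphi=\tilde\sigma'/2$. Then $\varphi$ is even and $\tilde\sigma=\operatorname{sign}*\,\varphi$. Also $\|\tilde\sigma\|_1\le4R$, and $\|\varphi\|_1,\|\varphi'\|_1\le C$. Put $\varphi_u(t)=\varphi(t/u)/u$. Moving a derivative from one factor to the other gives
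$$\|\varphi_u*\varphi_v\|_1\le C\min(1,Ru/v)\qquad(u,v>0).\tag{5.6}$$

Let $k$ be odd, and write $\Phi_u=\varphi_{u_1}*\dots*\varphi_{u_k}$. Convolve (5.2) with $\varphi^{\otimes k}$. Fubini's theorem applies because $K$ is $\nu$-integrable. As $\varphi$ is even, we obtain for $z\in[-R,R]^k$
$$\prod_{i=1}^k\sigma(z_i)=\frac1{\gamma_k2^k}\sum_ss_1\cdots s_k\int\!\!\int\operatorname{sign}\Big(\sum_is_iu_iz_i-b\Big)\Phi_u(b)\,db\,d\nu(u).$$
The total mass of this representation is at most $\int\|\Phi_u\|_1\,d\nu$.

On the set where $u_l$ is the median coordinate, normalize $u_l=1$. Pair each smaller coordinate with a larger one and apply (5.6). This gives
$$\|\Phi_u\|_1\le C^k\prod_{i\ne l}\min(1,Re^{-|\log u_i|}).$$
The total mass is therefore at most $kC^k(2+2\log R)^{k-1}\le(C\log R)^k$, with absolute constants. Monomials of even degree are padded with a constant argument as before.

*Step 2: the polynomial.* As in Nisan and Szegedy (1994), we use a Chebyshev polynomial $T_d$. Put $d=\lceil\sqrt{3r/\varepsilon}\,\rceil$ and
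$$P(\zeta)=T_d\Big(\frac{1+\sum_i\zeta_i}r\Big)\Big/T_d\Big(1+\frac1r\Big).$$
Since $T_d(1+1/r)\ge1+d^2/r$, this is within $\varepsilon/3$ of $\mathrm{AND}_r$. The coefficients of $T_d$ have absolute sum at most $3^d$. After reduction by $\zeta_i^2=1$, the polynomial $P$ is multilinear of degree at most $d$, with absolute coefficient sum at most $6^d$.

By (2.1) and Step 1, the original fuzzy unit is within $2\varepsilon/3$ on $Q$ of a function
$$\beta_0+V\,\mathbb E\big[s\operatorname{sign}(a\cdot x-b)\big],\qquad V\le(C\log R)^{d+1}.$$
Here $(s,a,b)$ is random, $s=\pm1$, and $b$ has a density given $a$.

*Step 3: sampling.* Following Barron (1992), take $n$ independent copies of $(s,a,b)$. The events $\{s\operatorname{sign}(a\cdot x-b)=\pm1\}$, indexed by $x$, have VC dimension at most $Cr$. By (5.3) and Lemma 11, some NN with $n$ units approximates the displayed function within
$$CV\sqrt{r/n}+(r+1)V/n.$$
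This is at most $\varepsilon/3$ for some $n\le Cr(1+V)^2/\varepsilon^2\le(\log W)^{C\sqrt r}$. ■

## 6 Summary and Conclusion

In the uniform norm, one fuzzy node can do the work of many neural nodes, and no choice of weights or continuous activation functions removes this advantage. Under the hypotheses of Theorem 4, the advantage is a power of $\log W$ fixed by the approximate degree of the rule table, and the power moves in steps of two as the accuracy changes. Under those of Theorem 5, it is $(\log W)^{\Theta(\sqrt r)}$ for a single rule.

Some gaps remain. We have not decided whether the factor $\log\log W$ in Theorem 4 is needed, nor what happens when $\varepsilon$ equals one of the critical values $E_k(g)$ with $k$ odd. The two constants in the exponent of Theorem 5 do not match, and slopes below $C\log^2r$ are not covered. Our constructions place no bound on the inner weights. Finally, the lower bounds do not extend as they stand to mean square error under a fixed input distribution.

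## 7 References

Barron, A.R. (1992): Neural net approximation. Proc. 7th Yale Workshop on Adaptive and Learning Systems, 69–72.

Boucheron, S., Bousquet, O., Lugosi, G. (2005): Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics 9, 323–375.

Buckley, J.J., Hayashi, Y., Czogała, E. (1993): On the equivalence of neural nets and fuzzy expert systems. Fuzzy Sets and Systems 53, 129–134.

Chui, C.K., Li, X., Mhaskar, H.N. (1994): Neural networks for localized approximation. Mathematics of Computation 63, 607–623.

Eldan, R., Shamir, O. (2016): The power of depth for feedforward neural networks. COLT, PMLR 49, 907–940.

Gonzalez, T.F. (1985): Clustering to minimize the maximum intercluster distance. Theoretical Computer Science 38, 293–306.

Kumar, A. (2026): A gap between decision trees and neural networks. arXiv:2601.03919.

Kůrková, V., Kainen, P.C., Kreinovich, V. (1997): Estimates of the number of hidden units and variation with respect to half-spaces. Neural Networks 10, 1061–1068.

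Lee, T., Zhang, S. (2010): Composition theorems in communication complexity. arXiv:1003.1443.

Nisan, N., Szegedy, M. (1994): On the degree of Boolean functions as real polynomials. Computational Complexity 4, 301–313.

Passare, M. (2008): How to compute $\sum1/n^2$ by solving triangles. American Mathematical Monthly 115, 745–752.

Razborov, A.A. (2003): Quantum communication complexity of symmetric predicates. Izvestiya: Mathematics 67, 145–159.

Safran, I., Reichman, D., Valiant, P. (2025): Depth separations in neural networks: separating the dimension from the accuracy. COLT, PMLR 291, 5108–5142.

Sherstov, A.A. (2011): The pattern matrix method. SIAM Journal on Computing 40, 1969–2000.

Shi, Y., Zhu, Y. (2009): Quantum communication complexity of block-composed functions. Quantum Information and Computation 9, 444–460.

Shmalo, Y. (2026): A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.

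Srinivasan, S., Yehudayoff, A. (2023): The discrepancy of greater-than. Preprint.

Wegmann, G. (2000): Feature extraction with hybrid neural networks. Deutsche Bank Research, Research Note RN-00-6.

Zhu, Z., Ren, J. (2027): Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.
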